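# ON CONVEX SETS ON WHICH THE QUADRATIC MINIMIZATION PROBLEM IS SOLVABLE OR WELL-POSED FOR ALL OPERATORS WITH CLOSED RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\|Au-f\|^2$ is minimized on a closed convex subset $U$ of a real Hilbert space. We characterize the sets $U$ on which this problem is solvable, and those on which it is Tikhonov well-posed, for all $f$ and all bounded $A$ with closed range. The conditions involve only faces and projections along recession directions, both iterated transfinitely. The resulting sets must satisfy a closedness or regularity requirement and belong to one of two geometric types (three in the case of well-posedness). It follows that closedness of the range can be the exact criterion, as it is on a polyhedron, only on cylinders with a finite-dimensional base.

*AMS Subject Classification:* Primary 49J27; Secondary 49K40, 52A07

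*Key Words:* quadratic functional, closed range, flat asymptote, face, well-posedness

**1.** Let $H$ and $F$ be real Hilbert spaces, $A:H\to F$ a bounded linear operator, $f\in F$, and $U\subseteq H$ an arbitrary nonempty closed convex set. Our subject is the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U. \tag{1}$$

The operator $A$ is *normally solvable* if its range is closed. In statements about all $A$, the space $F$ varies as well.

Jaćimović, Krnić and Potapov [**1**], continuing [**2**], proved that on a polyhedron normal solvability is equivalent both to the solvability of (1) for all $f$ and to its Tikhonov well-posedness. They also showed that on an ellipsoid it need not even provide a solution. Here we determine all sets $U$ on which normal solvability guarantees a solution (Theorem 2), and all sets on which it guarantees well-posedness (Theorem 4). Apart from a regularity requirement on faces and recession directions, the latter guarantee has just three sources, modelled on a compact set, a polyhedron and a ball. Each of the two equivalences of [**1**] forces $U$ to be a cylinder with a finite-dimensional base (Theorems 3 and 5). These results classify sets; we do not give a criterion for an arbitrary single pair $(A,U)$.

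For $\dim H<\infty$, solvability for all $A$ and $f$ means that $U$ has no flat asymptotes [**3**], [**4**]. In infinite dimensions, sufficient conditions for solvability come from [**5**], and conditions for the convergence of bounded minimizing sequences from [**6**]. The converse theorems of [**7**], [**8**] test $U$ against general convex sets or convex functionals, whereas problem (1) supplies only affine subspaces as tests.

Throughout, subspaces are closed, a *flat* is a translate of a subspace, and $W$ is a nonempty closed convex set. We write $R(A)$ and $\operatorname{Ker}A$ for the range and kernel, $P_W$ for the metric projector, $d$ for distance, and

$$\sigma_W(g)=\sup_{w\in W}\langle g,w\rangle,\qquad D(W)=\{g:\sigma_W(g)<\infty\}.$$

The recession cone $\operatorname{rec}W=\{e:W+e\subseteq W\}$ is the polar of $D(W)$. It contains all weak limits of sequences $w_n/\|w_n\|$ with $w_n\in W$, $\|w_n\|\to\infty$. The subspace $\Lambda=\operatorname{rec}W\cap(-\operatorname{rec}W)$ gives the decomposition

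$$W=\Lambda\oplus V,\qquad V=W\cap\Lambda^\perp,$$

in which the *base* $V$ contains no line. We call $W$ a *cylinder* if $\Lambda$ has finite codimension. We call $W$ *narrow* if it contains no sequence with $\|w_n\|\to\infty$ and $w_n/\|w_n\|\rightharpoonup0$ (cf. the finitely well-positioned sets of [**9**]). Polyhedra are cylinders, and bounded sets are narrow.

Let $y=P_{\overline{AU}}f$. Since $J(u)\ge\|y-f\|^2+\|Au-y\|^2$ on $U$,

$$(u_n)\subset U\ \text{is minimizing}\iff Au_n\to y, \tag{2}$$

and the solution set is $U_*=U\cap A^{-1}y$. Thus (1) is solvable for all $f$ exactly when $AU$ is closed [**2**]. For normally solvable $A$, this is the same as closedness of $U+\operatorname{Ker}A$.

We begin with a lemma of a kind studied in [**7**].

LEMMA 1. *If $\operatorname{rec}W=\{0\}$ and every $g\in D(W)$ attains its supremum on $W$, then $W$ is bounded.*

*Proof.* Assume $0\in W$. Put $\sigma=\sigma_W$ and $K=\{g:\sigma(g)\le1\}$, and let $\sigma_n$ be the support function of $\{w\in W:\|w\|\le n\}$. The function $\sigma$ is lower semicontinuous and $\sigma_n$ is continuous. Hence the sets $\{g\in K:\sigma(g)\le\sigma_n(g)\}$ are closed, and by assumption they cover $K$. By Baire's theorem there are $n$ and an open ball $O$ meeting $K$ such that $\sigma=\sigma_n$ on $O\cap K$.

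Multiplying a point of $O\cap K$ by a number slightly less than $1$, we find $g_0\in O$ with $\sigma(g_0)<1$. Shrink $O$ to a ball around $g_0$ on which $\sigma_n<1$. Then $\sigma$ does not take the value $1$ on $O$. For $h\in O\cap D(W)$ the function $\sigma$ is continuous on $[g_0,h]$, so $h\in K$. The cone $D(W)$ is dense because its polar is $\{0\}$. Therefore $O\subseteq K$. A dense convex set with an interior point is the whole space, so $D(W)=H$, and $W$ is bounded by the uniform boundedness principle. □

Operators of rank two already impose a strong necessary condition.

THEOREM 1. *Suppose that (1) is solvable for all $A:H\to\mathbb R^2$ and $f\in\mathbb R^2$, and let $U=\Lambda\oplus V$. Then there are $\alpha>0$ and $g\in\Lambda^\perp$ such that*

$$\|v\|\le\alpha-\langle g,v\rangle,\quad v\in V. \tag{3}$$

*Moreover, there are $x\in V$ and $h\in\Lambda^\perp$ such that every sequence maximizing $\langle h,\cdot\rangle$ on $V$ converges to $x$.*

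*Proof.* The set $V=P_{\Lambda^\perp}U$ satisfies the hypothesis in $\Lambda^\perp$. We may therefore assume $U=V$ and, after a translation, $0\in U$. Put $\sigma=\sigma_U$ and $K=\{g:\sigma(g)\le1\}$. Inequality (3) says that $K$ contains the ball with centre $g/\alpha$ and radius $1/\alpha$. So (3) holds for some $\alpha,g$ exactly when $K$ has an interior point.

First let $H$ be separable. Take a dense sequence $(g_k)$ in $D(U)$ and numbers $t_k>0$ with $\sum t_k(\|g_k\|+\sigma(g_k))<\infty$. Then $g=\sum t_kg_k\in D(U)$. If $0\ne e\in\operatorname{rec}U$, the numbers $\langle g_k,e\rangle$ are nonpositive, and they are not all zero because $-e\notin\operatorname{rec}U$. Hence $\langle g,e\rangle<0$. By hypothesis, all the planar sets

$$Z_h=\{(\langle g,u\rangle,\langle h,u\rangle):u\in U\},\quad h\in H,$$

are closed. Consequently $C=\{u\in U:\langle g,u\rangle=\sigma(g)\}$ is nonempty, and its image under each functional $h$, being a section of $Z_h$, is closed. Since $\operatorname{rec}C=\{0\}$, Lemma 1 shows that $C$ is bounded.

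Consider $S=\{u\in U:\langle g,u\rangle\ge\sigma(g)-1\}$. If some $h$ were unbounded above on $S$, we would have $(0,1)\in\operatorname{rec}Z_h$, and $h$ would be unbounded on $C$. Thus $S$ is bounded, say $\|u-c\|\le r$ on $S$, where $c\in C$. For $u\in U$ put $s=\sigma(g)-\langle g,u\rangle$. Then $c+(u-c)/(1+s)\in S$, so $\|u-c\|\le r(1+s)$. This gives (3), with $rg$ in place of $g$.

Now let $H$ be arbitrary, and suppose that $H\setminus K$ is dense. Choose separable subspaces $H_1\subseteq H_2\subseteq\cdots$ such that $H_{j+1}$ contains $P_UH_j$ and a countable subset of $H\setminus K$ whose closure contains $H_j$. Let $H_0$ be the closure of their union. Then $P_UH_0\subseteq H_0$, and $H_0\setminus K$ is dense in $H_0$. For $u\in U$, $z=P_{H_0}u$ and $p=P_Uz\in H_0$, we have

$$\|z-p\|^2=\langle z-p,u-p\rangle\le0.$$

Hence $P_{H_0}U=U\cap H_0$. This set contains no line, satisfies the hypothesis in $H_0$, and has support function $\sigma|_{H_0}$. By the separable case, $K$ contains a ball of $H_0$. This contradiction proves (3).

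A lower semicontinuous convex function on a Hilbert space is continuous on the interior of its domain, and Fréchet differentiable on a dense subset of that interior [**10**]. So $\sigma$ has a Fréchet gradient $x$ at some point $h$. If $v_n\in U$ and $\varepsilon_n=\sigma(h)-\langle h,v_n\rangle\to0$, then

$$\langle k,v_n-x\rangle\le\sigma(h+k)-\sigma(h)-\langle k,x\rangle+\varepsilon_n .$$

Taking the supremum over $\|k\|=t$, we get $\limsup\|v_n-x\|\le o(t)/t$ as $t\to0$. Thus $v_n\to x$. □

The narrow case of the next lemma is the argument of Dieudonné [**5**]. Part (ii) is the argument of [**1**, Theorem 3].

LEMMA 2. *Let $T$ be a bounded linear operator on $H$.*

(i) *Suppose that $\operatorname{Ker}T\cap\operatorname{rec}W=\{0\}$, and that either $W$ is narrow, or $W$ is a cylinder and $T$ is normally solvable. Then every sequence $(w_n)\subset W$ with $(Tw_n)$ bounded is itself bounded, and $TW$ is closed.*

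(ii) *If $W$ is a cylinder and $TW$ is closed, then $T$ is normally solvable.*

*Proof.* (i) Otherwise, along a subsequence, $\|w_n\|\to\infty$ and $e_n=w_n/\|w_n\|\rightharpoonup e$. Since $Te_n\to0$, we have $e\in\operatorname{Ker}T\cap\operatorname{rec}W$, so $e=0$. This is impossible for narrow $W$. In the other case $\operatorname{Ker}T$ is finite-dimensional, since it meets $\Lambda$ only at $0$, and $d(e_n,\operatorname{Ker}T)\to0$. Hence $e_n\to0$, which is again impossible. Closedness of $TW$ follows by weak compactness.

(ii) For $v\in V$, the closed set $TW$ contains $Tv+\overline{T\Lambda}$. Hence $R(T)=\overline{T\Lambda}+T\Lambda^\perp$, and the second summand is finite-dimensional. □

LEMMA 3. *If $W+N$ is closed for every subspace $N$, then $W$ is narrow or a cylinder.*

*Proof.* Operators of finite rank are normally solvable, so Theorem 1 applies to $W=\Lambda\oplus V$. By (3), $\|w\|\le\alpha-\langle g,w\rangle+\|P_\Lambda w\|$ on $W$. Thus $W$ is narrow if $\dim\Lambda<\infty$.

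It remains to exclude the case $\dim\Lambda=\infty$, $\dim\Lambda^\perp=\infty$. As in [**1**, Theorem 1], we cut by a supporting hyperplane. Take $x$ and $h$ from Theorem 1 and translate $x$ to the origin. Then $W\cap h^\perp=\Lambda$. Choose orthonormal sequences $(e_k)$ in $\Lambda$ and $(e_k')$ in $\Lambda^\perp\cap h^\perp$, and let $N\subseteq h^\perp$ be the closed span of the vectors $e_k+e_k'/k$. The set

$$(W+N)\cap h^\perp=\Lambda+N=\Lambda\oplus\Big\{\sum t_ke_k'/k:(t_k)\in l_2\Big\}$$

is not closed, a contradiction. □

For a subspace $L$, put $W_L=P_{L^\perp}W$ and regard it as a subset of the Hilbert space $L^\perp$. The family $\mathcal L(W)$ of *recession subspaces* is the smallest family of subspaces that contains

- the subspace $\{0\}$;
- $L+\mathbb Re$, whenever it contains $L$ and $e\in\operatorname{rec}\overline{W_L}$;
- the closure of the union of any chain of its members.

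By Zorn's lemma, among the members lying in a given subspace $N$ there is a maximal one, $L$. Maximality gives

$$N\cap\operatorname{rec}\overline{W_L}=\{0\}. \tag{4}$$

THEOREM 2. *Problem (1) is solvable for all normally solvable $A$ and all $f$ if and only if, for every $L\in\mathcal L(U)$, the set $U_L$ is closed and is narrow or a cylinder in $L^\perp$.*

*In that case, let $A$ be any bounded operator and let $L$ be maximal among the recession subspaces lying in $\operatorname{Ker}A$. Then (1) is solvable for all $f$ if and only if $U_L$ is narrow or $A$ is normally solvable.*

*Proof.* Suppose that the sum of $U$ with every subspace is closed. For each subspace $N\subseteq L^\perp$, the set $U_L+N=(U+(L\oplus N))\cap L^\perp$ is closed. In particular $U_L$ is closed, and Lemma 3 applies to it.

Conversely, assume the stated condition, and take $A$ and $L$ as in the second assertion. For $T=A|_{L^\perp}$ we have $AU=TU_L$ and $R(T)=R(A)$. By (4), $\operatorname{Ker}T\cap\operatorname{rec}U_L=\{0\}$. Lemma 2(i) shows that $AU$ is closed if $U_L$ is narrow or $A$ is normally solvable. If neither holds, then $U_L$ is a cylinder, and $AU$ is not closed by Lemma 2(ii). □

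COROLLARY 1. *Problem (1) is solvable for all bounded $A$ and all $f$ if and only if every $U_L$, $L\in\mathcal L(U)$, is closed and narrow.*

*Proof.* If $U_L$ is not narrow, then $\dim L^\perp=\infty$, so $L$ is the kernel of an operator that is not normally solvable. Both implications now follow from Theorem 2. □

*Example 1.* Let $U=-U$. Then (3) forces $V$ to be bounded, and when $V$ is bounded all recession subspaces lie in $\Lambda$. Hence $U$ satisfies the condition of Theorem 2 exactly when $V$ is bounded and $\Lambda$ has finite dimension or finite codimension. For the ellipsoid $\{u:\|Bu\|\le R\}$, $R>0$, this means that $B$ is normally solvable and that $\operatorname{Ker}B$ or $R(B)$ is finite-dimensional.

*Example 2.* The passage to chains cannot be omitted. For $W$ in a Hilbert space $G$, let

$$U=\Big\{(x,w)\in l_2\oplus G:\ w\in W,\ \ 2^kx_k\ge\sum_{j>k}x_j^2+\|w\|^2,\ \ k=1,2,\dots\Big\}.$$

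Let $L_k$ be spanned by the first $k$ coordinate vectors, $k\ge0$. The set $U_{L_k}$ is obtained by deleting the first $k$ variables and inequalities. It is closed, and it is narrow because $\|u\|\le x_{k+1}+2^k$ on it. Its recession cone is the $(k+1)$-st coordinate ray.

Also $U_{l_2}=W$. Indeed, given $w\in W$, take $x_k=2^{-k}(1+\|w\|^2)$ for all large $k$ and choose the remaining coordinates by downward recursion. Thus $\mathcal L(U)$ consists of the $L_k$ and the subspaces $l_2\oplus L$, $L\in\mathcal L(W)$. The condition of Theorem 2 holds at all finite steps, whatever $W$ is, but it holds in full only if it holds for $W$.

We can now describe the exact scope of the existence criterion known for polyhedra.

THEOREM 3. *The following are equivalent:*

(i) *for every bounded $A$, problem (1) is solvable for all $f$ if and only if $A$ is normally solvable;*

(ii) *$U$ is a cylinder, and all linear images of its finite-dimensional base $V$ are closed.*

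*Proof.* Assume (i). If $U$ is not a cylinder, then $\dim H=\infty$, and $U$ is narrow by Lemma 3. Take an injective $A$ with nonclosed range. By Lemma 2(i), $AU$ is closed, contrary to (i). So $U$ is a cylinder. Linear images of $V$ are images of $U$ under operators of finite rank, and are therefore closed.

Assume (ii). For every subspace $N$, the set $U+N=\Lambda\oplus(V+P_{\Lambda^\perp}N)$ is closed. Together with Lemma 2(ii), this gives (i). □

**2.** We turn to the behaviour of minimizing sequences.

*Definition.* [**2**] Problem (1) is *well-posed* (in the sense of Tikhonov) if $U_*\ne\emptyset$ and $d(u_n,U_*)\to0$ for every minimizing sequence $(u_n)\subset U$.

Adapting a term from [**6**], we say that $W$ is *regular with a flat* $M$ if

$$w_n\in W,\quad d(w_n,M)\to0\quad\Longrightarrow\quad d(w_n,W\cap M)\to0,$$

where $d(\cdot,\emptyset)=\infty$. In particular, regularity with all translates of a subspace $N$ implies that $W+N$ and $W_N$ are closed.

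*Problem (1) is well-posed for all normally solvable $A$ and all $f$ exactly when $U$ is regular with every flat.* Indeed, for such $A$ the point $y$ in (2) lies in $R(A)$, and $Au_n\to y$ is equivalent to $d(u_n,A^{-1}y)\to0$. Conversely, for $M=a+N$, the choice $A=P_{N^\perp}$, $f=Aa$ gives $J=d(\cdot,M)^2$.

A set is *boundedly compact* if its intersections with closed balls are compact. A boundedly compact $W$ is narrow: if $w\in W$ and $\|w_n\|\to\infty$, the points $w+(w_n-w)/\|w_n\|$ eventually lie in a compact part of $W$, so a subsequence of $w_n/\|w_n\|$ converges in norm.

Call a convex set *thick* if it contains a ball, of positive radius, of some flat of finite codimension. Cylinders are thick. The affine hull of a thick set is closed, and the set has nonempty interior in this hull. To see this, take the convex hull of the ball and finitely many further points, added one at a time.

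The following lemma belongs to the theory of compactly epi-Lipschitzian sets [**11**]. We include a proof.

LEMMA 4. *Let $W$ be bounded and not thick, and let $0\in W$. For every finite-dimensional subspace $E$ and every $\varepsilon>0$, there is a unit vector $g\perp E$ with $\sigma_W(g)<\varepsilon$.*

*Proof.* Suppose that $\sigma_W(g)\ge\varepsilon\|g\|$ on $E^\perp$. Let $X$ be the closed span of $W$. Then $X^\perp\cap E^\perp=\{0\}$, so $X$ has finite codimension. With $c=\varepsilon+\sup_W\|w\|$, we have

$$\varepsilon\|g\|\le\sigma_W(g)+c\|P_Eg\|=\sigma_W(g)+\sigma_K(g),\quad g\in X,$$

where $K=P_X\{e\in E:\|e\|\le c\}$ is compact. Choose an $\varepsilon/2$-net $k_1,\dots,k_p$ for $K$ in the linear span of $W$. Write $k_i=a_i-b_i$ with $a_i,b_i$ in the convex cone $\bigcup_{t>0}tW$, and put $z=\sum b_i$. For large $t$, all the points $z+k_i$ lie in $tW$. Hence $\sigma_K(g)\le t\sigma_W(g)-\langle g,z\rangle+\varepsilon\|g\|/2$, and therefore

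$$\langle g,z\rangle+\varepsilon\|g\|/2\le(1+t)\sigma_W(g),\quad g\in X.$$

So $W$ contains a ball of $X$, a contradiction. □

LEMMA 5. *If $W$ is regular with every flat, then $W$ is boundedly compact or thick.*

*Proof.* Suppose it is neither. After a translation and a dilation, $W$ contains a sequence with $w_n\rightharpoonup0$ and $\|w_n\|\to1$. The set $W'=\{w\in W:\|w\|\le2\}$ contains $0$ and is not thick. Using Lemma 4 and weak convergence alternately, choose an orthonormal sequence $g_1,e_1,g_2,e_2,\dots$ and indices $n_k$ such that

$$\sigma_{W'}(g_k)\le k^{-2},\qquad\|w_{n_k}-e_k\|\le k^{-1}.$$

The subspace

$$N=\{v:\langle e_k,v\rangle=k\langle g_k,v\rangle,\ k=1,2,\dots\}$$

contains $e_k+g_k/k$, so $d(w_{n_k},N)\le2/k$. Let $v\in W\cap N$. If $\|v\|\le2$, then $\langle e_k,v\rangle\le1/k$, whence $\|e_k-v\|\ge1-1/k$. The last inequality also holds if $\|v\|>2$. Thus $d(w_{n_k},W\cap N)\ge1-2/k$, and $W$ is not regular with $N$. □

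LEMMA 6. *If $W$ is regular with a flat $M$ that meets it, then there is $c$ such that $d(w,W\cap M)\le1+c\,d(w,M)$ for all $w\in W$.*

*Proof.* Choose $\delta>0$ such that $w\in W$ and $d(w,M)\le\delta$ imply $d(w,W\cap M)\le1$. If $d(w,M)>\delta$, apply this to $p+t(w-p)$, where $p=P_{W\cap M}w$ and $t=\delta/d(w,M)$. We obtain $t\,d(w,W\cap M)\le1$, so $c=1/\delta$ will do. □

The next construction is a transfinite form of facial reduction [**12**]. The family $\mathcal M(U)$ of *facial flats* is the smallest family of flats that contains

- the space $H$;
- together with $M$, every hyperplane of $M$ that meets $U\cap M$ and has this set on one side (the hyperplane may contain it);
- the intersection of any chain of its members, provided that this intersection meets $U$.

By Zorn's lemma, among the facial flats containing a given flat that meets $U$ there is a minimal one. For $M\in\mathcal M(U)$, we place the origin in $U\cap M$ and regard $M$ as a Hilbert space. The conditions below do not depend on the choice of origin.

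THEOREM 4. *Problem (1) is well-posed for all normally solvable $A$ and all $f$ if and only if the following conditions hold for every $M\in\mathcal M(U)$ and every $L\in\mathcal L(U\cap M)$:*

(a) *$U$ is regular with $M$, and $U\cap M$ is regular with each translate of $L$ in $M$;*

(b) *in the space $M\ominus L$, the set $(U\cap M)_L$ is boundedly compact, or is a cylinder, or is both narrow and thick.*

*Proof.* Let $U$ be regular with every flat. Then $C=U\cap M$ is regular with every flat in $M$. This gives (a) and shows that $W=C_L$ is closed. If $M'$ is a flat in $M\ominus L$, $u\in C$ and $w=P_{L^\perp}u$, then

$$d(w,M')=d(u,M'+L),\qquad d(w,W\cap M')\le d(u,C\cap(M'+L)).$$

So $W$ is regular with every flat in $M\ominus L$. By Lemma 3 it is narrow or a cylinder, and by Lemma 5 it is boundedly compact or thick. This proves (b).

Conversely, assume (a) and (b). Taking $M=H$, we see that the condition of Theorem 2 holds, so the sum of $U$ with every subspace is closed. Suppose that a sequence $(u_n)\subset U$ approaches some flat. This flat then meets $U$. After moving the origin to a common point, it becomes a subspace $N$. We have to show that

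$$d(u_n,U\cap N)\to0. \tag{5}$$

Let $M$ be a minimal facial flat containing $N$, and put $C=U\cap M$. By (a), $d(u_n,C)\to0$, so we may assume $u_n\in C$. From now on, all orthogonal complements are taken in $M$. Let $L$ be maximal among the members of $\mathcal L(C)$ lying in $N$, and put

$$W=C_L,\qquad w_n=P_{L^\perp}u_n,\qquad T=P_{N^\perp}|_{L^\perp},\qquad y_n=Tw_n=P_{N^\perp}u_n.$$

The set $W$ is closed by (a), and it is narrow or a cylinder by (b). The operator $T$ maps $L^\perp$ onto $N^\perp$, and $y_n\to0$. By (4) and Lemma 2(i), the sequence $(w_n)$ is bounded.

First suppose that $W$ is boundedly compact. Every subsequence of $(w_n)$ has a further subsequence converging to some $w\in W\cap N$. Along it, $d(u_n,w+L)\to0$, so $d(u_n,C\cap(w+L))\to0$ by (a). Since $w+L\subseteq N$, this proves (5).

In the remaining cases $W$ is thick. If $X$ has finite codimension in $L^\perp$, then $TX$ is closed and has finite codimension in $N^\perp$, and $T:X\to TX$ is open. Hence the convex set $Y=TW=P_{N^\perp}C$ is thick in $N^\perp$, and it contains $0$. We claim that $0$ is an interior point of $Y$. Otherwise there is a nonzero $g\in N^\perp$ with $\langle g,\cdot\rangle\le0$ on $Y$. Indeed, if the affine hull of $Y$ is proper, take $g$ orthogonal to it; if it is not, separate $0$ from the interior of $Y$. Then $M\cap g^\perp$ is a facial flat containing $N$, contrary to the minimality of $M$.

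The sequence $(u_n)$ may be unbounded, so the usual local estimate [**13**] is not enough. Consider instead

$$\varphi(y)=\sup_n d(u_n,C\cap(y+N)),\quad y\in N^\perp.$$

Each term is convex in $y$. Its sublevel sets are projections of bounded closed convex subsets of $C$, and hence are closed. So $\varphi$ is convex and lower semicontinuous. If $y=P_{N^\perp}z$ with $z\in C$, then (a) and Lemma 6 give

$$d(u_n,C\cap(y+N))\le d(u_n,C\cap(z+L))\le1+c_z\|w_n-P_{L^\perp}z\|.$$

Since $(w_n)$ is bounded, $\varphi$ is finite on $Y$, and therefore continuous at $0$. Choose $r,c>0$ such that $\varphi(y)\le c$ for $\|y\|\le r$.

If $y_n=0$, then $u_n\in C\cap N$. Otherwise there is $z_n\in C$ with

$$P_{N^\perp}z_n=-ry_n/\|y_n\|,\qquad\|z_n-u_n\|\le c.$$

For $t_n=\|y_n\|/(r+\|y_n\|)$, the point $(1-t_n)u_n+t_nz_n$ lies in $C\cap N$. Its distance from $u_n$ is at most $ct_n\to0$. This proves (5). □

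Condition (a) is needed already in the plane, where (b) always holds, as the epigraph of the exponential function shows.

For bounded sets without infinite descending chains of noncompact faces, only linear functionals have to be tested. Here a *face* of $U$ means a set obtained from $U$ by passing finitely many times, possibly none, to the set of maximizers of a continuous linear functional. We first isolate an argument from [**1**, Theorem 4].

LEMMA 7. *Suppose that $U$ contains a ball of a flat of finite codimension, centred at a solution $u_*$ of (1). If $A$ is not normally solvable, then (1) is ill-posed.*

*Proof.* Let the closed ball of radius $r>0$ in $u_*+X$ lie in $U$. By [**1**, Lemma 2], there are unit vectors $p_n\perp\operatorname{Ker}A$ with $p_n\rightharpoonup0$ and $Ap_n\to0$. Since $p_n-P_Xp_n\to0$, the sequence $u_*+rP_Xp_n$ is minimizing. Its distance from $u_*+\operatorname{Ker}A\supseteq U_*$ tends to $r$. □

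COROLLARY 2. *Let $U$ be bounded and have no infinite strictly decreasing sequence of noncompact faces. Problem (1) is well-posed for all normally solvable $A$ and all $f$ if and only if every noncompact face is thick and the maximization of every continuous linear functional on it is well-posed.*

*In that case, for any bounded $A$ and any $f$, problem (1) is well-posed if and only if $A$ is normally solvable or $U_*$ lies in a compact face.*

*Proof.* For bounded $U$, only $L=\{0\}$ occurs in Theorem 4. Its conditions say that $U$ is regular with each $M\in\mathcal M(U)$, and that $U\cap M$ is compact or thick in $M$. Every face has the form $U\cap M$ for a facial flat $M$ of finite codimension, so necessity follows.

For sufficiency, call a flat $M$ meeting $U$ *good* if $U$ is regular with $M$ and either $U\cap M$ is compact, or $M$ has finite codimension and $U\cap M$ is a face. If $U$ is regular with $M$ and $U\cap M$ is regular with $M'\subseteq M$, then $U$ is regular with $M'$. Compact sets are regular with all flats. Hence goodness is preserved by the hyperplane step, and by the intersection of a chain in which some $U\cap M$ is compact.

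In any other chain of good flats, the faces have a least element. This element is thick, so the codimensions of the flats are bounded, and the chain has a least member. Thus all facial flats are good, and Theorem 4 applies.

Now let $A$ be any bounded operator. Suppose that $U_*$ lies in a compact face $U\cap M$, with $M$ a facial flat of finite codimension. The weak cluster points of a minimizing sequence lie in $U_*\subseteq M$. The sequence therefore approaches $M$, hence approaches $U\cap M$, and so is relatively compact. Thus (1) is well-posed.

If no compact face contains $U_*$, take a minimal face containing it. This face is thick, and by the separation theorem and minimality, $U_*$ meets its relative interior. Lemma 7 completes the proof. □

*Example 3.* The sets $\{u\in L_2(0,1):|u|\le1\text{ a.e.}\}$ and $\{u\in l_2:\sum|u_k|\le1\}$ are bounded and not compact. They are not thick, since their linear spans are dense and proper. The product of two infinite-dimensional Hilbert balls is thick, but it has a face, the product of a point and a ball, that is neither compact nor thick. By Theorem 4, on each of these three sets problem (1) is ill-posed for some orthogonal projector $A$ and some $f$.

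Finally, we describe the exact scope of the well-posedness criterion known for polyhedra.

THEOREM 5. *The following are equivalent:*

(i) *for every bounded $A$ and every $f$, problem (1) is well-posed if and only if $A$ is normally solvable;*

(ii) *$U=\Lambda\oplus V$ is a cylinder, and $V$ is regular with every flat of the finite-dimensional space $\Lambda^\perp$.*

*Proof.* Assume (i). Then $U$ is regular with every flat, so $V=U\cap\Lambda^\perp$ is regular with every flat in $\Lambda^\perp$. Suppose that $U$ is not a cylinder. Then $\dim H=\infty$, and $U$ is narrow by Lemma 3; in particular $\dim\Lambda<\infty$. Take $x$ and $h$ from Theorem 1, an injective $A$ with nonclosed range, and $f=Ax$.

Every minimizing sequence $(u_n)$ is bounded by Lemma 2(i), so $u_n\rightharpoonup x$. Consequently $P_\Lambda u_n\to0$, and the points $P_{\Lambda^\perp}u_n\in V$ form a maximizing sequence for $h$. Hence $u_n\to x$. The problem is well-posed, contrary to (i).

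Assume (ii), and put $P=P_{\Lambda^\perp}$. Let $M=a+N$ be a flat, and let $u_n\in U$, $m_n\in M$ and $\|u_n-m_n\|\to0$. Regularity of $V$ with $PM$ gives $v_n\in V\cap PM$ with $v_n-Pm_n\to0$. These differences lie in the finite-dimensional space $PN$, so they equal $Pz_n$ for some $z_n\in N$ with $z_n\to0$. Then $m_n+z_n\in U\cap M$ and $\|u_n-m_n-z_n\|\to0$.

Thus $U$ is regular with every flat, and normal solvability implies well-posedness. The opposite implication follows from Lemma 7. □

Finite-dimensional polyhedra have closed linear images, and by Hoffman's lemma [**14**] they are regular with all flats. Theorems 3 and 5 therefore contain the two results of [**1**] on polyhedra.
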